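\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cost}{\operatorname{cost}}
\title{Perceptron Chains Lose One Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper determines the accuracy attainable by a chain of $L$ perceptrons, each of which sees the input and the bit produced by its predecessor. Suppose that two classes in $[0,1]^d$, with $d\ge3$ fixed, are separated by the graph of a function of H\"older smoothness $\beta$. The worst-case misclassified volume then has the exact order $L^{-\min(\beta,2)/d}$. A second bit of memory attains the same bound with $d-1$ in place of $d$. The dimension is already lost for a class made of two disjoint balls, for every $d\ge2$. We also obtain the exact approximation order of ReLU chains on H\"older classes. In particular, the length bound of Hanin and Sellke for max--min strings is optimal for Lipschitz functions of two or more variables. Chains of smooth units such as $\tanh$, with unrestricted weights, avoid the loss on the H\"older classes.
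\end{abstract}

\section{Motivation}

Let the cube $[0,1]^d$ be divided into a positive class $A$ and a negative class. A \emph{perceptron chain} of length $L$ classifies a point $x$ by computing
$$
b_0=0,\qquad b_t=[\,\ell_t(x)+s_tb_{t-1}>0\,]\qquad(t=1,\dots,L)
$$
and returning $b_L$. The $\ell_t$ are affine functions, the $s_t$ are real numbers, and a bracket is 1 or 0 according to whether its inequality holds. Rojas \cite{rojas} showed, using nested convex polytopes, that such chains separate any two disjoint finite sets. He left their efficiency aside. To know what is paid when all width is exchanged for depth, we need the behaviour of
$$
e_L(A)=\inf\ \vol\{x\in[0,1]^d:\ x\text{ is misclassified}\},
$$
where the infimum is over all chains of length $L$, with arbitrary real weights.

We take the usual model of a decision boundary. Put $m=d-1$ and $x=(u,z)$, with $u\in[0,1]^m$. For $\beta>0$, let $\mathcal F^\beta$ consist of the functions $f:[0,1]^m\to[0,1]$ whose derivatives up to order $j=\lceil\beta\rceil-1$ are bounded by 1, those of order $j$ being $(\beta-j)$-H\"older with constant 1. The positive class is $A_f=\{(u,z):z<f(u)\}$. Throughout, $\gamma=\min(\beta,2)$.

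We can also try to approximate $f$ itself by a \emph{ReLU chain} of length $L$:
\begin{equation}\label{relu}
y_0=0,\qquad y_t=\sigma(\ell_t(u)+s_ty_{t-1}),\qquad g(u)=\ell(u)+sy_L,
\end{equation}
where $\sigma(v)=\max(0,v)$. The positive constants $c,C$, and those implicit in $O$ and $\asymp$, may depend on $d$ and $\beta$, and on the target or the activation when one is fixed.

\begin{theorem}\label{main}
Let $\beta>0$. Put $\alpha=\gamma/d$ if $d\ge3$, and $\alpha=\min(\beta,1)$ if $d=2$. Then
$$
\sup_{f\in\mathcal F^\beta}e_L(A_f)\ \asymp\ \sup_{f\in\mathcal F^\beta}\inf_g\|f-g\|_1\ \asymp\ \sup_{f\in\mathcal F^\beta}\inf_g\|f-g\|_\infty\ \asymp\ L^{-\alpha},
$$
where $g$ ranges over the ReLU chains of length $L$.
\end{theorem}

The boundary has dimension $d-1$, and a union of polytopes with $L$ facets in total achieves the error $O(L^{-\gamma/(d-1)})$. For $d\ge3$, a chain therefore behaves as if the boundary had one more dimension. Very simple targets show the same effect.

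\begin{theorem}\label{balls}
Let $d\ge2$. Suppose that the boundary between the classes consists of the pairwise disjoint boundaries of one or more (finitely many) convex bodies in the open cube, each of class $C^2$ with positive curvature. If the bodies are totally ordered by inclusion, then $e_L(A)\asymp L^{-2/(d-1)}$. Otherwise $e_L(A)\asymp L^{-2/d}$.
\end{theorem}

We first describe chains geometrically and construct good ones. We then give two lower bounds, one for rough boundaries and one for smooth ones. The last sections treat finite training sets and two ways of recovering the dimension.

\section{Chains and cuts}\label{cuts}

The last perceptron of a chain returns 1 on the half-space $\ell_L+\min(s_L,0)>0$ and 0 on the half-space $\ell_L+\max(s_L,0)\le0$. On the slab between them it copies or negates $b_{L-1}$, according to the sign of $s_L$. Continuing backwards, we obtain a list of at most $2L$ labelled half-spaces $H_1,H_2,\dots$, which cover the cube. Each point receives the label of the first one that contains it. Put
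$$
K_0=[0,1]^d,\qquad P_t=K_{t-1}\cap H_t,\qquad K_t=K_{t-1}\setminus H_t.
$$
The \emph{remainders} $K_t$ are nested convex sets. The \emph{pieces} $P_t$ are convex, they partition the cube, and each carries a single label.

In the other direction, if $S>\max|\ell|$ on the cube, then
\begin{equation}\label{andor}
b\vee[\ell>0]=[\ell+Sb>0],\qquad b\wedge[\ell>0]=[\ell-S+Sb>0].
\end{equation}
So a list of $L$ labelled half-spaces, read backwards, is computed outside a null set by a chain of length $L$.

Following \cite{hs}, a \emph{string} of length $L$ is obtained from an affine function by $L$ operations $h\mapsto\max(a,h)$ or $h\mapsto\min(a,h)$, with $a$ affine. Multiplying a string by a scalar, or adding an affine function, gives a string of the same length. Hence a ReLU chain computes a string of the same length. The converse follows from $\max(a,h)=a+\sigma(h-a)$ and $\min(a,h)=a-\sigma(a-h)$.

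By (\ref{andor}), the set where a string of length $L$ is positive is recognized by $L+1$ perceptrons. Applying this to $g(u)-z$ gives
\begin{equation}\label{sandwich}
e_{L+1}(A_f)\le\|f-g\|_1\le\|f-g\|_\infty
\end{equation}
for every ReLU chain $g$ of length $L$. For Theorem~\ref{main} we thus need upper bounds only for strings, and lower bounds only for perceptrons.

\section{Growing balls}\label{upper}

The construction fixes the values of a function on larger and larger balls about the origin, as in \cite{hs}. Suppose that $f$ is defined on $[0,1]^n$ and that for each point $p$ there is an affine function $T_p$ with
$$
|f(x)-T_p(x)|\le M|x-p|^\gamma .
$$
Taylor's theorem provides this for $\mathcal F^\beta$. A \emph{probe} is a point $p$ together with a scale $r>0$. It defines the affine functions
$$
w(x)=M\bigl(r^\gamma+2r^{\gamma-2}\,p\cdot(p-x)\bigr),\qquad a^\pm=T_p\pm w.
$$
We have
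$$
2p\cdot(p-x)=|p|^2-|x|^2+|x-p|^2,\qquad |x-p|^\gamma\le r^\gamma+r^{\gamma-2}|x-p|^2.
$$
Therefore $a^-(x)\le f(x)\le a^+(x)$ whenever $|x|\le|p|$.

Given finitely many probes, sort them by increasing $|p|$. Start with $h=0$ and, for each probe in turn, replace $h$ by $\max(a^-,\min(a^+,h))$. Call the resulting string $g$. Fix $x$ and any probe with $|p|\ge|x|$. Just after that probe, $h(x)$ is within $2w(x)$ of $f(x)$. Each later probe projects $h(x)$ onto an interval containing $f(x)$, which cannot increase the error. Thus $|g(x)-f(x)|\le2w(x)$.

On a subcube of side $r$, the function $|x|^2$ varies by at most $2nr$. We can therefore cover the subcube with $O(1/r)$ closed subsets on each of which $|x|^2$ varies by at most $r^2$. In each of them, place a probe of scale $r$ at a point of largest norm. On that subset $w\le M(n+2)r^\gamma$. A single point $x$ can be served by a probe with $p=x$ and $r$ as small as we like. With $C_0=2M(n+2)$, we have shown the following.

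\begin{lemma}\label{probes}
For any finite family of subcubes $Q_i$ with sides $r_i$, there is a string $g$ of length $O(\sum_i1/r_i)$ such that $|g-f|\le C_0r_i^\gamma$ on $Q_i$ for all $i$. In addition, the error at finitely many given points can be made arbitrarily small, using two more operations for each.
\end{lemma}

Take $n=m$ and a grid of $\delta^{-m}$ subcubes of side $\delta$. The length is $O(\delta^{-d})$ and the error is $O(\delta^\gamma)$. This is the upper bound of Theorem~\ref{main} for $d\ge3$. For $d=2$, where $\alpha=\min(\beta,1)$, let $p$ run through the multiples of $\delta$ in increasing order and use
$$
a^\pm(u)=f(p)\pm\bigl(\delta^\alpha+\delta^{\alpha-1}(p-u)\bigr).
$$
These functions enclose $f(u)$ for $u\le p$, so the same argument gives length $O(1/\delta)$ and error $O(\delta^\alpha)$.

Next let $A=\{F>0\}$, where $F$ is $C^2$ near $[0,1]^d$ and $\nabla F\ne0$ wherever $F=0$. The sets of Theorem~\ref{balls} have this form, up to their boundaries. Apply Lemma~\ref{probes} to $F$, with $n=d$ and $\gamma=2$. For dyadic $\delta$, use the whole cube and all dyadic subcubes of side $r\ge\delta$ that meet $\{|F|\le4C_0r^2\}$. There are $O(r^{1-d})$ of these for each $r$, so the length is $O(\delta^{-d})$.

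If $|F(x)|>C_0\delta^2$, take the largest dyadic $r\le1$ with $C_0r^2<|F(x)|$. Then $x$ lies in a chosen cube of side $r$, and $g(x)$ has the sign of $F(x)$. The other points have total volume $O(\delta^2)$. Hence $e_L(A)=O(L^{-2/d})$.

If the convex bodies are nested, we can do better by proceeding as in \cite{rojas}. Each body is within Hausdorff distance $O(L^{-2/(d-1)})$ of a polytope with $O(L)$ facets \cite{dudley}. Cutting along these facets, from the outermost polytope inwards, gives $e_L(A)=O(L^{-2/(d-1)})$. This completes the upper bounds in both theorems.

\section{Small pieces}\label{rough}

The sets served by the probes have width $r$ but thickness only about $r^2$, and this is where the dimension was lost. We now show that small pieces must be thin on average, whichever cuts are used.

Consider any list of $L$ cuts in $[0,1]^m$, with $m\ge2$. For a nonempty convex subset $K$ of the cube, put
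$$
W(K)=\int\sup_{y\in K}\ \omega\cdot y\ d\omega,
$$
the average being over unit vectors $\omega$. This is half the mean width of $K$. It lies between 0 and $\sqrt m$ and is monotone in $K$.

Let $P_t$ have positive volume and diameter at most $\Delta$, and assume $K_t\ne\emptyset$. Let $\nu$ be the unit normal pointing into $H_t$. Let $v$ be a point of the closure $\overline{P_t}$ farthest from the cutting hyperplane, at distance $h_t>0$. Then
$$
\vol P_t\le h_t\Delta^{m-1}.
$$
For $y\in K_t$, the segment from $v$ to $y$ meets the hyperplane at a point $b\in\overline{P_t}$. Thus $y=v+s(b-v)$ with $s\ge1$, where $\nu\cdot(b-v)=-h_t$ and $h_t\le|b-v|\le\Delta$. For every unit vector $\omega$ with $|\omega-\nu|\le h_t/(2\Delta)$, it follows that $\omega\cdot y\le\omega\cdot v-h_t/2$. Integrating over these directions gives
$$
W(K_{t-1})-W(K_t)\ge c\,h_t\,(h_t/\Delta)^{m-1}.
$$
Summing over all such pieces, we get $\sum h_t^m\le C\Delta^{m-1}$. H\"older's inequality then gives $\sum h_t\le C(L\Delta)^{(m-1)/m}$. Only one nonempty piece can have $K_t=\emptyset$. We conclude:

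\begin{lemma}\label{caps}
In any list of $L$ cuts of $[0,1]^m$, $m\ge2$, the pieces of diameter at most $\Delta$ have total volume at most
$$
\Delta^m+C\,(L\Delta^{m+1})^{(m-1)/m}.
$$
\end{lemma}

For $m=1$ we use the trivial bound $L\Delta$ instead.

It remains to find a target on which large pieces make errors, including long thin ones. Let $Y\subset\mathbb R^m$ be the union of the spheres of radius $m$ centred at the points of $\mathbb Z^m$. Every point lies inside one of these spheres, so every segment of length $2m$ meets $Y$. No such segment is contained in $Y$, since a line meets each sphere at most twice. By periodicity and compactness, there is $\rho\in(0,1)$ such that each of these segments has a point at distance at least $3\rho$ from $Y$.

Choose a smooth periodic function $\varphi$ with values in $[0,1]$, equal to 1 within distance $\rho$ of $Y$ and to 0 at distance $2\rho$ or more. Every segment of length $2m$ then contains a subsegment of length $\rho$ on which $\varphi=1$, and another on which $\varphi=0$. For a small constant $c_1$ and all $\delta\in(0,1]$, the function
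$$
f(u)=c_1\delta^\beta\varphi(u/\delta)
$$
belongs to $\mathcal F^\beta$.

Take any chain of length $L$ and fix $z\in(0,c_1\delta^\beta)$. On this horizontal slice the chain gives a list of at most $2L$ cuts of $[0,1]^m$. Points of the slice with $\varphi(u/\delta)=1$ are positive, and those with $\varphi(u/\delta)=0$ are negative. So each class occupies a fraction at least $\rho/(4m)$ of every segment of length at least $2m\delta$.

Let $P$ be a piece of diameter greater than $\Delta=4m\delta$, and take $a,b\in P$ with $|a-b|=\Delta$. For each $u\in P$, the segment from $(u+a)/2$ to $(u+b)/2$ lies in $P$. The chords of $P$ that are parallel to $b-a$ and have length at least $2m\delta$ therefore cover $(P+a)/2$, whose volume is $2^{-m}\vol P$. Whatever the label of $P$, a fraction at least $2^{-m}\rho/(4m)$ of it is misclassified.

Now choose $\delta=c_2L^{-1/(m+1)}$ if $m\ge2$, and $\delta=c_2/L$ if $m=1$, with $c_2$ small. The pieces of diameter at most $\Delta$ then fill at most half of the slice, so the error on the slice is at least $c$. Integrating over $z$, we obtain
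$$
e_L(A_f)\ge c\,L^{-\beta/d}\quad(d\ge3),\qquad e_L(A_f)\ge c\,L^{-\beta}\quad(d=2).
$$
This proves Theorem~\ref{main} for $d\ge3$, $\beta\le2$, and for $d=2$, $\beta\le1$.

\section{Facing surfaces}\label{smooth}

Smoother boundaries need a different obstruction. Call an interior point $p$ of the cube \emph{round} if near $p$ the two classes are $\{q<0\}$ and $\{q>0\}$, in either order and apart from $\{q=0\}$. Here $q$ must be a $C^2$ function with positive definite Hessian, $q(p)=0$ and $\nabla q(p)\ne0$. Two round points $p,p'$, with functions $q,q'$, \emph{face each other} if
$$
\nabla q(p)\cdot(p'-p)>0\qquad\text{and}\qquad\nabla q'(p')\cdot(p-p')>0.
$$
The idea is that a tangent cut near one of these points would remove the other. The surface that is treated first must therefore be approximated by transversal cuts.

Choose small closed balls $U,U'$ in the cube, centred at $p,p'$, on which the Hessians are uniformly positive definite, the gradients stay close to their values at the centres, and
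\begin{equation}\label{face}
\nabla q(x)\cdot(x'-x)\ge c,\qquad\nabla q'(x')\cdot(x-x')\ge c\qquad(x\in U,\ x'\in U').
\end{equation}
For small $\varepsilon$, the \emph{shells} $Z=\{x\in U:0<q<\varepsilon\}$ and $Z'=\{x\in U':0<q'<\varepsilon\}$ have volumes of order $\varepsilon$. Fix a chain of length $L$, and let $E$ be the set that it misclassifies.

\medskip\noindent\emph{A remainder containing half a shell contains a ball.}
We claim that there is $\rho>0$ with the following property. If $\varepsilon\le\rho$, every convex set containing half the volume of $Z$ contains a ball $B\subset U$ of radius $\rho$ on which $q\le-\rho$.

Otherwise, take a sequence of counterexamples inside $U$, with $\varepsilon\le\rho\to0$. Along a subsequence, their closures converge in the Hausdorff metric to a convex set $K$. Along a further subsequence, the normalized volumes on $Z$ converge weakly to a probability measure $\mu$ on $\Sigma=U\cap\{q=0\}$. This measure has bounded density with respect to surface area, and $\mu(K)\ge1/2$.

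The restriction of $q$ to a hyperplane is strictly convex, so the hyperplane is transversal to $\Sigma$ except at one point at most. Hyperplanes are therefore $\mu$-null, and $K\cap\Sigma$ contains the vertices of a $d$-dimensional simplex. Inside this simplex $q<0$. A fixed closed ball in its interior is eventually contained in the counterexamples, which is a contradiction. We take $\rho$ so small that the claim also holds for $Z'$.

\medskip\noindent\emph{Wide pieces.}
If a piece carries the label of $\{q<0\}$, its intersection with $Z$ lies in $E$. Consider a piece $P$ with the other label. Call it \emph{wide} if $P\cap Z$ contains two points $a,b$ at distance greater than $\Lambda\sqrt\varepsilon$, and \emph{narrow} otherwise.

If $P$ is wide, each $x\in P\cap Z$ is at distance at least $\Lambda\sqrt\varepsilon/2$ from $a$ or from $b$. At the corresponding midpoint, strong convexity gives $q\le\varepsilon-c\Lambda^2\varepsilon$. We fix the constant $\Lambda$ so that this is negative. The midpoint then lies in $P\cap E$, and hence
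$$
\vol(P\cap Z)\le2^{d+1}\vol(P\cap E).
$$
Altogether, the pieces that are not narrow cover a volume at most $C\vol E$ of $Z$.

\medskip\noindent\emph{Narrow pieces.}
Let $P$ be narrow and $x_0\in P\cap Z$. By Taylor's theorem, all $x\in P\cap Z$ satisfy
\begin{equation}\label{slab}
|x-x_0|\le\Lambda\sqrt\varepsilon,\qquad|\nabla q(x_0)\cdot(x-x_0)|\le C\varepsilon.
\end{equation}
So $\vol(P\cap Z)\le C\varepsilon^{(d+1)/2}$. Since the pieces cover $Z$,
\begin{equation}\label{one}
c\varepsilon\le C\vol E+CL\varepsilon^{(d+1)/2}.
\end{equation}
This inequality uses only one round point. The second point will give another factor $\sqrt\varepsilon$.

\medskip\noindent\emph{Early narrow pieces.}
Let $T$ be the first index at which $K_T$ contains less than half of one of the shells. By symmetry, assume that this shell is $Z$. Then $P_1,\dots,P_T$ cover at least half of $Z$. For $t<T$, the remainder $K_t$ contains a ball $B$ as in the claim, and also a point $y'\in U'$.

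Let $t<T$, let $P_t$ be narrow, and put $\lambda=\varepsilon/\rho$ and $R=\sqrt d/\rho$. For $x\in P_t\cap Z$, consider the ball $(1-\lambda)x+\lambda B$. It has radius $\varepsilon$ and lies within distance $R\varepsilon$ of $x$. By convexity, it is contained in $K_{t-1}$ and $q<0$ on it. If $x$ is farther than $R\varepsilon$ from the hyperplane bounding $H_t$, this ball lies in $P_t$, and therefore in $E$. Such a point $x$ belongs to
$$
X=\{x:\ \vol(E\cap B(x,R\varepsilon))\ge\vol B(0,\varepsilon)\}.
$$
The set $X$ does not depend on $t$. Fubini's theorem and Markov's inequality give $\vol X\le R^d\vol E$.

The points of $(P_t\cap Z)\setminus X$ thus lie in two slabs of thickness $O(\varepsilon)$. One is the slab in (\ref{slab}), with unit normal $\omega=\nabla q(x_0)/|\nabla q(x_0)|$. The other has the unit normal $\nu$ pointing into $H_t$. We check that they are transversal.

Since $x_0\in H_t$, we have $\nu\cdot(y-x_0)\le0$ for all $y\in K_t$. For $y\in B$, convexity gives $\nabla q(x_0)\cdot(y-x_0)\le q(y)-q(x_0)\le-\rho$. Hence $(\omega+\nu)\cdot(y-x_0)\le-c$, and $|\omega+\nu|\ge c$. Similarly, (\ref{face}) gives $(\omega-\nu)\cdot(y'-x_0)\ge c$, and $|\omega-\nu|\ge c$. The angle between the slabs is therefore bounded below. Together with (\ref{slab}), this yields
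$$
\vol\bigl((P_t\cap Z)\setminus X\bigr)\le C\varepsilon^2\,\varepsilon^{(d-2)/2}.
$$
Add the contributions of $P_1,\dots,P_T$, using the cruder estimate for $P_T$ if it is narrow. We get
\begin{equation}\label{two}
c\varepsilon\le C\vol E+C\varepsilon^{(d+1)/2}+CL\varepsilon^{(d+2)/2}.
\end{equation}
Taking $\varepsilon$ to be a small multiple of $L^{-2/(d-1)}$ in (\ref{one}), and of $L^{-2/d}$ in (\ref{two}), proves the next statement.

\begin{lemma}\label{facing}
Let $d\ge2$. If $A$ has a round point, then $e_L(A)\ge cL^{-2/(d-1)}$. If it has two round points that face each other, then $e_L(A)\ge cL^{-2/d}$.
\end{lemma}

In Theorem~\ref{balls}, every boundary point is round: take $q=e^{F}-1$, where $F$ is the signed distance to the boundary of the convex body, negative inside. If the bodies are not nested, two of them are disjoint, and their closest points face each other. This finishes the proof of Theorem~\ref{balls}.

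For the remaining cases of Theorem~\ref{main}, take a positive $C^\infty$ function whose graph coincides with the top of a sphere near one interior point $p$, and with the bottom of a sphere near a higher interior point $p'$. A small multiple $f$ of this function belongs to $\mathcal F^\beta$. The spheres become ellipsoids, and the images of $p$ and $p'$ are round and face each other. So $e_L(A_f)\ge cL^{-2/d}$. This is the required bound for $d\ge3$, $\beta>2$, and for $d=2$, $\beta>1$. Theorem~\ref{main} is proved.

\section{Training sets}

We can now return to the exact separation of finite sets. Let $d\ge3$, and draw $N$ independent uniform points from the cube, labelled by $A_f$.

Use Lemma~\ref{probes} with a grid of side $\delta\asymp N^{-1/(d+\gamma)}$. The sign of $g(u)-z$ can be wrong only at points with $|f(u)-z|\le C_0\delta^\gamma$. Their expected number is $O(N\delta^\gamma)$. Almost surely none lies on the graph, so each can be corrected by its own probe. The expected length is $O(\delta^{-d}+N\delta^\gamma)=O(N^{d/(d+\gamma)})$.

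For the converse we use a standard bound \cite{behw}. Suppose that a family of classifiers produces at most $\Pi$ labellings of any $2N$ points, and that $\eta N\ge8$. The probability that some member fits the sample and has error greater than $\eta$ is then at most $2\Pi\,2^{-\eta N/2}$.

Half-spaces select at most $(2N+1)^{d+1}$ subsets of $2N$ points. By Section~\ref{cuts}, chains of length $L$ therefore have $\log\Pi\le CL\log N$. Take $L=\lfloor c_3(N/\log N)^{d/(d+\gamma)}\rfloor$, and use Theorem~\ref{main} to choose $f$ with $e_L(A_f)>\eta=cL^{-\gamma/d}$. If $c_3$ is small, the probability above tends to zero.

\begin{corollary}
Let $d\ge3$. For every $f\in\mathcal F^\beta$, the shortest chain that fits $N$ uniform samples has expected length $O(N^{d/(d+\gamma)})$. For a suitable $f\in\mathcal F^\beta$, which may depend on $N$, its length is at least $c\,(N/\log N)^{d/(d+\gamma)}$ with probability tending to 1.
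\end{corollary}

\section{Recovering the dimension}\label{recover}

Suppose first that two bits are kept, and that each perceptron reads the input and both bits, and overwrites one of them. By (\ref{andor}), one bit can test a succession of polytopes while the other accumulates their union. Over each grid cube of side $\delta$ in $[0,1]^m$, take the prism below the graph of $T_p$, for a point $p$ in that cube. This uses $O(\delta^{-m})$ perceptrons and has error $O(\delta^\gamma)$. Two bits thus achieve $O(L^{-\gamma/(d-1)})$.

It is also possible to keep a single connection between the layers and change the unit. In (\ref{relu}), let $\sigma$ be continuous, and $C^2$ near a point $v_0$ where $\sigma'$ and $\sigma''$ are both nonzero. With $\kappa=2\sigma'(v_0)/\sigma''(v_0)$, one unit computes
$$
\Phi_\eta(v)=\frac{\sigma(v_0+\kappa\eta v)-\sigma(v_0)}{\kappa\eta\,\sigma'(v_0)}=v+\eta v^2+o(\eta)
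$$
as $\eta\to0$, uniformly for bounded $v$.

Regard the initial value $y_0=y$ as a variable. Let $\mathcal C_L$ be the closure, under locally uniform convergence on $[0,1]^m\times\mathbb R$, of the maps computed by chains of length at most $L$. Lengths add under composition in $y$, and $\mathcal C_0$ contains all maps $sy+\ell(u)$. Let $\cost(g)$ be the least $L$ for which $y+g(u)$ belongs to $\mathcal C_L$. The cost is zero for affine functions and is subadditive. It does not increase under multiplication by scalars, and a bound on it passes to uniform limits.

Let $g_1,\dots,g_J$ have finite cost, put $g_0=g_{J+1}=0$, and let $\lambda_1,\dots,\lambda_J$ be nonzero. Multiply $y$ by $\eta$. For $i=1,\dots,J$, add $g_i-g_{i-1}$ and apply $\Phi_{\lambda_i\eta}$. After step $i$ the value is
$$
g_i+\eta\,(y+\lambda_1g_1^2+\dots+\lambda_ig_i^2)+o(\eta).
$$
Finally subtract $g_J$, divide by $\eta$, and let $\eta\to0$. This shows that
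\begin{equation}\label{walk}
\cost\Bigl(\sum_{i=1}^J\lambda_ig_i^2\Bigr)\le J+\sum_{i=0}^J\cost(g_{i+1}-g_i).
\end{equation}

Let $V(k)$ be the largest cost of a polynomial of degree at most $k$ in one variable. Completing the square writes a polynomial of degree $2k$ as $\lambda g^2+h$, with $g$ and $h$ of degree at most $k$. Lower degrees are limits of this case. Thus $V(1)=0$ and $V(2k)\le3V(k)+1$, so $V(2^j)\le3^j$.

Let $D(k)$ be the largest cost of a polynomial of degree less than $k$ in each of $m$ variables, and let $n$ divide $k$. Such a polynomial equals $\sum_{e<n}a_eh_e$, where $a_e=u_1^{ek/n}$ and $h_e$ has degree less than $k/n$ in $u_1$. Since $4ah=(h+a)^2-(h-a)^2$, we can apply (\ref{walk}) to the sequence
$$
h_0+a_0,\ \ h_0-a_0,\ \ h_1+a_1,\ \ h_1-a_1,\ \dots
$$
In total, its differences involve $n+1$ polynomials of the reduced degree and $3n$ polynomials in one variable. Doing this for each variable in turn gives
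$$
D(k)\le(n+1)^m\bigl(D(k/n)+3mV(k)+2m\bigr).
$$
Put $k=2^j$ and $n=2^i$ with $i=\lceil j/10\rceil$, and write $d_j=D(2^j)/2^{jm}$. For $m\ge2$,
$$
d_j\le(1+2^{-j/10})^m\bigl(d_{j-i}+C\,(3/2^{1.8})^j\bigr),\qquad d_0=0.
$$
The product of the first factors over all $j$ converges. So does the sum of the added terms, because $2^{1.8}>3$. Hence $D(k)=O(k^m)$. By Jackson's theorem, every $f\in\mathcal F^\beta$ is within $O(k^{-\beta})$ of a polynomial of degree less than $k$ in each variable. Setting $y=0$, we arrive at the last result.

\begin{theorem}
Let $m\ge2$ and $\beta>0$. Let $\sigma$ be continuous, and $C^2$ near a point where $\sigma'\sigma''\ne0$. Every $f\in\mathcal F^\beta$ is approximated uniformly, with error $O(L^{-\beta/m})$, by a chain (\ref{relu}) of $L$ such units with unrestricted weights.
\end{theorem}

This covers $\tanh$, the logistic function and softplus. It is the order obtained by Mhaskar \cite{mhaskar} for a single hidden layer of $L$ smooth units.

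\section{Discussion}

Rojas \cite{rojas} presented the perceptron chain as the counterpart of the wide shallow network. The theorems above give the price of this exchange in fixed dimension. Perceptron and ReLU chains must keep their undecided region convex, and for $d\ge3$ this costs exactly one dimension in the worst case.

The closest earlier result is that of Hanin and Sellke \cite{hs}. To prove that ReLU networks of width $m+1$ are universal, they constructed strings of length $O(\varepsilon^{-(m+1)})$ that approximate a Lipschitz function within $\varepsilon$, with a corresponding bound for any modulus of continuity. The upper bound in Theorem~\ref{main} for $d\ge3$ and $\beta\le1$ is theirs. Section~\ref{upper} adds tangent planes and variable scales to their growing balls. The main new results are the two lower bounds, which show in particular that their exponent $m+1$ is necessary for strings when $m\ge2$. These bounds concern chains and do not cover every network of width $m+1$. With larger constant width, bit extraction gives faster rates \cite{yarotsky} and efficient simulations of wide networks \cite{vys}. Wider threshold networks with input shortcuts are studied in \cite{kcls}.

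The description of a chain as a list of cuts is classical \cite{mg,anthony}. Exponential lower bounds for such lists are known on Boolean inputs of growing dimension \cite{tv,cmms}. Caps of width $\delta$ and height $\delta^2$ are familiar from the approximation of convex bodies \cite{dudley,bl}. In Section~\ref{recover}, adding a quantity to an occupied register and later removing it follows Ben-Or and Cleve \cite{bc}, and a limiting form of that idea appears in \cite{biz}. Kidger and Lyons \cite{kl} use the Taylor expansion of a unit to imitate the identity and the square.

Theorem~\ref{balls} does not classify all smooth boundaries, and nonconvexity alone does not force the loss. For the saddle $z=u_1u_2$ in three dimensions, the functions $tu_2\pm(t-u_1)$ enclose the graph when $u_1\le t$. Letting $t$ increase in equal steps gives the error $O(1/L)$, smaller than the order $L^{-2/3}$ for two balls. We leave open the exact order for an individual smooth boundary of general shape.

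\end{document}
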